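# Sharp lower bounds for the descent threshold of the three-step modified Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-step Levenberg–Marquardt method of Amini and Rostami searches along its three-step direction whenever the slope of the merit function is at most $-\gamma$, for a very small constant $\gamma$. We determine the cost of this rule. If $\gamma$ is replaced by a nonincreasing sequence $\gamma_k\ge0$, global convergence is guaranteed exactly when $\sum\gamma_k^2=\infty$. For a bounded Lipschitz Jacobian and under a Polyak–Łojasiewicz inequality, the residual falls from $R$ to $1$ in $O(R^2+R^6/\gamma^2)$ iterations. This order is attained in dimension two, for suitable constants of the class, when the backtracking factor is the reciprocal of an integer. We also give a strictly increasing scalar equation on which the method, with its published parameters and in exact arithmetic, stalls for $10^{12}$ iterations from a whole interval of starting points.

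**Keywords:** Nonlinear equations, Levenberg–Marquardt method, Nonmonotone line search, Global convergence, Worst-case complexity.

## 1. Introduction

This paper concerns the system
$$F(x)=0, \tag{1}$$
in which $F:\mathbf R^n\to\mathbf R^n$ has a Lipschitz continuous Jacobian $J$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$. The Levenberg–Marquardt (LM) step is the solution of
$$(J_k^TJ_k+\lambda_kI)d=-J_k^TF_k. \tag{2}$$
Its quadratic convergence under a local error bound is due to Yamashita and Fukushima [9] and Fan and Yuan [5]. In [4], Fan reached order three by solving a second system with the same matrix. In [10], Yang reached order four with a third.

The sum of these steps need not be a descent direction for $\frac12\|F\|^2$. For two steps, Zhou [12] handled this with a curvilinear version of the nonmonotone search of Li and Fukushima [6]. For three steps, Amini and Rostami [2] search along the sum $d$ if
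$$F_k^TJ_kd\le-\gamma, \tag{3}$$
and along the LM step otherwise. They prove $\liminf\|J_k^TF_k\|=0$ for every $\gamma>0$, and they compute with $\gamma=10^{-16}$. They also keep $\lambda_k$ bounded, to avoid short steps at large residuals.

One may therefore ask whether $\gamma$ can be sent to zero, and whether their theorem can be strengthened to a complexity bound like those of one-step methods. For the LM method such bounds go back to Ueda and Yamashita [8]. On uniformly nondegenerate systems, Nesterov's method [7] brings a residual $R$ to a constant level in $O(R)$ iterations. Yudin and Gasnikov [11] prove $O(R)$ for an LM method under the Polyak–Łojasiewicz inequality, together with a lower bound $\Omega(R)$ for all methods of Gauss–Newton type. We know of no stronger lower bound for the method of [2].

We obtain three results.

1. Nonincreasing thresholds $\gamma_k$ guarantee global convergence if and only if $\sum\gamma_k^2=\infty$. The counterexamples are smooth planar systems with uniformly nonsingular Jacobians, and they also defeat an exact line search (Theorem 3.3).
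2. Under Assumption 4.1 below, with suitable constants, the worst-case number of iterations is
$$\Theta\big(R^2+R^6/\gamma^2\big),$$
uniformly in $\gamma>0$ (Theorems 4.1 and 4.3). The lower bound requires the backtracking factor $r$ to be the reciprocal of an integer; [2] uses $r=1/2$. In that case no choice of $\gamma$ gives better than $R^2$.
3. If the nonmonotonicity allowances satisfy $\sum\sqrt{\epsilon_k}<\infty$, as they do in the experiments of [2], a delay of order $1/\gamma$ occurs on an open set of increasing scalar equations that includes polynomials (Section 5).

Some of the ideas are classical. The sufficiency of $\sum\gamma_k^2=\infty$ is a quantitative form of the argument in [2], in the spirit of Zoutendijk [13]. Spiralling counterexamples for descent methods appear in [1]. Prescribing the iterates and then fitting a function to them is the technique of Cartis, Gould and Toint [3].

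Section 2 states the algorithm. Section 3 treats global convergence, Section 4 the worst-case complexity, and Section 5 the scalar example.

## 2. The algorithm

Let $\lambda(t)=\mu t$ for $0\le t<1$ and $\lambda(t)=\mu t^{1/t}$ for $t\ge1$. Then
$$\mu\min\{1,t\}\le\lambda(t)\le2\mu. \tag{4}$$
As $R\to\infty$, the function $t\mapsto\lambda(Rt)$ tends to $\mu$, with all derivatives, on compact subsets of $(0,\infty)$.

At a point $x$ with $F(x)\ne0$, put
$$B=\big(J(x)^TJ(x)+\lambda(\|F(x)\|)I\big)^{-1}J(x)^T,\qquad y=x-BF(x),\qquad z=y-BF(y),$$
$$d_1(x)=-BF(x),\qquad d(x)=-B\big(F(x)+F(y)+F(z)\big),\qquad h(x)=-F(x)^TJ(x)d(x).$$

**Algorithm 2.1** ([2], with variable thresholds).

**Input:** $x_0$; $\mu,\sigma_1,\sigma_2>0$; $r,\rho\in(0,1)$; $\epsilon_k>0$ with $\epsilon=\sum\epsilon_k<\infty$; thresholds $\gamma_k\ge0$. Begin with $k=0$.

**Step 1.** Stop if $J_k^TF_k=0$.

**Step 2.** Form $d_1(x_k)$ and $d(x_k)$.

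**Step 3.** If $\|F(x_k+d(x_k))\|\le\rho\|F_k\|$, take $d_k=d(x_k)$, $\alpha_k=1$ and pass to Step 5.

**Step 4.** Take $d_k=d(x_k)$ if $h(x_k)\ge\gamma_k$, and $d_k=d_1(x_k)$ otherwise. Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with
$$\|F(x_k+\alpha d_k)\|^2\le(1+\epsilon_k)\|F_k\|^2-\sigma_1\alpha^2\|d_k\|^2-\sigma_2\alpha^2\|F_k\|^2. \tag{5}$$

**Step 5.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ and return to Step 1.

**Remark 2.1.**

i) The method of [2] has $\gamma_k\equiv\gamma>0$. We have set its stopping tolerance to zero.

ii) Every iteration satisfies
$$\|F_{k+1}\|^2\le(1+\epsilon_k)\|F_k\|^2, \tag{6}$$
so the iterates stay in $\Omega_0=\{x:\|F(x)\|\le e^{\epsilon/2}\|F_0\|\}$.

iii) By *the parameters* we mean $\mu,\sigma_1,\sigma_2,r,\rho,\{\epsilon_k\}$, excluding the thresholds. Positive constants $c,C$ may depend on the parameters and may change from line to line. All arithmetic is exact.

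## 3. Global convergence

**Assumption 3.1.** For all $x,x'\in\mathbf R^n$, $\|J(x)\|\le L$ and $\|J(x)-J(x')\|\le L\|x-x'\|$.

**Lemma 3.1.** *Let Assumption 3.1 hold and let $0<\tau\le1$. There is $c>0$, depending only on $L$, $\tau$ and the parameters, such that every iteration with $\|F_k\|\ge\tau$ satisfies*
$$\|F_{k+1}\|^2\le(1+\epsilon_k)\|F_k\|^2-c\,\frac{\eta_k^2}{\|F_k\|^4},\qquad \eta_k=\min\{\gamma_k,\|J_k^TF_k\|^2\}. \tag{7}$$

*Proof.* By (4), $\|B\|\le L/(\mu\tau)$. Since $F$ is $L$-Lipschitz, both candidate directions have norm at most $C\|F_k\|$. Also
$$-F_k^TJ_kd_1(x_k)\ge\frac{\|J_k^TF_k\|^2}{L^2+2\mu}.$$
Hence the direction chosen in Step 4 satisfies $-F_k^TJ_kd_k\ge c\eta_k$. Assumption 3.1 gives
$$\|F(x_k+\alpha d_k)\|^2\le\|F_k\|^2+2\alpha F_k^TJ_kd_k+\alpha^2(L\|F_k\|+L^2)\|d_k\|^2,$$
so (5) holds for $0<\alpha\le c\eta_k/\|F_k\|^3$.

Because $\eta_k/\|F_k\|^3\le L^2/\tau$, we get $\alpha_k\ge c\eta_k/\|F_k\|^3$ in every case, including $\alpha_k=1$. Both Step 3 and Step 4 ensure
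$$\|F_{k+1}\|^2\le\big(1+\epsilon_k-\min\{\sigma_2,1-\rho^2\}\alpha_k^2\big)\|F_k\|^2,$$
and (7) follows. □

Our examples use the fact that $z$ can lie far from $x$. The value $F(z)$, and with it $d(x)$, can then be adjusted without changing $F$ near $x$.

Identify $\mathbf R^2$ with $\mathbf C$. Put $M=\sqrt\mu$ and $\mathcal I=[0.9,1.1]$, and fix $M'>M$ with $2\mu/(2\mu+M'^2)\le\min\{\rho,1/2\}$. A *profile* is a $C^\infty$ function $\Phi:\mathbf R\to\mathbf C$ such that
$$\Phi(\xi)=\begin{cases}-M\xi,&\xi\le0.6,\\ M\xi,&0.85\le\xi\le1.25,\\ M'\xi,&\xi\ge1.5,\end{cases} \tag{8}$$
and such that $\Phi=me^{i\psi}$ on $(0,\infty)$ with $m>0$ and $m'>0$.

Suppose smooth $m$ and $\psi$ are given on a closed subinterval of $[0.67,0.83]$, with $0.65M\le m\le0.84M$ and $m'>0$. Interpolating $m$ and $\psi$ separately across the gaps extends them to a profile. The lower bound for $m'$ and the $C^2$ bounds of the extension on $[0.6,1.5]$ depend only on those of the given piece and on the parameters.

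**Lemma 3.2.** *Let $K=35/\mu^2$. There are $R_0,\delta_0>0$ such that, for every $R\ge R_0$ and every $C^\infty$ function $H:\mathbf R\to[0,\delta_0]$, some $C^\infty$ map $F:\mathbf R^2\to\mathbf R^2$ with $F(0)=0$ has the following properties.*

*(a) Assumption 3.1 holds and all singular values of $J$ are at least $\nu>0$. Here $\nu$ and $L$ depend only on the parameters and on a bound for the $C^2$ norm of $H$ on $\mathcal I$. The residual $\|F(x)\|$ is a strictly increasing function of $|x|$, equal to $M|x|$ when $|x|/R\in\mathcal I$.*

*(b) If $\xi=|x|/R\in\mathcal I$, then*
$$h(x)=R^2H(\xi),\qquad |x+\alpha d(x)|/R\ge\xi-KH(\xi)^2\quad\text{for all }\alpha\in\mathbf R. \tag{9}$$

*(c) For every $k_0$ there is a nonempty open set of starting points, with $\|F_0\|\le C(k_0)R$, for which Step 3 succeeds at all $k<k_0$ and $R<|x_{k_0}|<1.05R$.*

*Proof.* We take $F(x)=R\,\Phi(|x|/R)\,x/|x|$ for a profile $\Phi$ to be chosen. Let $\xi=|x|/R\in\mathcal I$ and
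$$a=a(\xi)=\frac{\mu}{\mu+\lambda(MR\xi)}.$$
As $R\to\infty$, $a$ tends to $1/2$ with all derivatives. We have $J(x)=MI$ and $B=(a/M)I$. For large $R$, (8) therefore gives
$$y=(1-a)x,\qquad F(y)=-My,\qquad z=(1-a^2)x.$$
The map $\zeta(\xi)=(1-a^2)\xi$ is close to $3\xi/4$, so it is a diffeomorphism of $\mathcal I$ onto a subinterval of $[0.67,0.83]$. On that subinterval define
$$m(\zeta)=M\zeta,\qquad \psi(\zeta(\xi))=\arccos\frac{H(\xi)/(a\mu\xi^2)-a}{1-a^2}. \tag{10}$$
For large $R_0$ and small $\delta_0$, the fraction lies in $[-3/4,-1/2]$. Extend this piece to a profile.

In polar frames, $J$ is lower triangular, with diagonal entries $m'$ and $m/\xi$ and off-diagonal entry $m\psi'$. Moreover, $F$ is linear near $0$ and for $|x|\ge1.5R$. This proves (a).

For $\xi\in\mathcal I$,
$$d(x)=-a\big(a+(1-a^2)e^{i\psi(\zeta)}\big)x.$$
So $h(x)=-\mu\langle x,d(x)\rangle=R^2H(\xi)$ by (10), and $|d(x)|\ge a(1-a^2)\frac{\sqrt7}{4}|x|\ge|x|/5$. Consequently
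$$|x+\alpha d(x)|^2\ge|x|^2-\frac{\langle x,d(x)\rangle^2}{|d(x)|^2}\ge R^2\Big(\xi^2-\frac{25H(\xi)^2}{\mu^2\xi^2}\Big).$$
Since $25/\xi^3\le35$, this proves (b).

For (c), define on $[R,\infty)$
$$\theta(t)=\frac{\lambda(M't)}{\lambda(M't)+M'^2},\qquad T(t)=\theta(t)^3t.$$
By (4), $\mu/(\mu+M'^2)\le\theta\le\min\{\rho,1/2\}$. Suppose $T(|x|)\ge R$. Then $x$, $y=\theta x$ and $z=\theta^2x$ all have modulus at least $2R$, so $x+d(x)=\theta^3x$. Step 3 accepts this point if its modulus lies in $(R,1.05R)$ or is at least $1.5R$.

The continuous function $T$ takes every value in $[R,\infty)$. Hence the set of $x_0$ with $T^{k_0}(|x_0|)\in(R,1.05R)$ is open and nonempty. The lower bound on $\theta$ gives $\|F_0\|\le C(k_0)R$ on it. □

**Theorem 3.3.** *Fix any parameters.*

*(a) If $\sum\gamma_k^2=\infty$ and Assumption 3.1 holds, then Algorithm 2.1 stops or satisfies $\liminf\|J_k^TF_k\|=0$.*

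*(b) If $\{\gamma_k\}$ is nonincreasing and $\sum\gamma_k^2<\infty$, there is a $C^\infty$ planar system that satisfies Assumption 3.1, has a unique solution and has a uniformly nonsingular Jacobian, for which $\inf_k\|J_k^TF_k\|>0$ from a nonempty open set of starting points.*

*Proof.* (a) Otherwise $\|J_k^TF_k\|\ge\tau'>0$ for all $k$, and so $\tau'/L\le\|F_k\|\le e^{\epsilon/2}\|F_0\|$. Summing (7) gives $\sum\min\{\gamma_k,\tau'^2\}^2<\infty$, which contradicts the hypothesis.

(b) Fix $R\ge R_0$ and put $\beta_k=\gamma_k/R^2$. For $j\ge1$, let $n_j$ be the number of indices $k$ with $\beta_k>2^{-j-1}$. Then $\sum_jn_j4^{-j}\le\frac{16}3\sum_k\beta_k^2<\infty$, so the lengths
$$\ell_j=4K\,n_j4^{-j}+j^{-2}$$
are summable. For a large $j_0$, put $t_{j_0}=1$ and $t_{j+1}=t_j-\ell_j$. The limit $t_\infty$ then exceeds $0.9$.

Let $\omega$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
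$$H(\xi)=2^{-j}\Big(1+\omega\Big(\frac{\xi-t_{j+1}}{\ell_j}\Big)\Big)\quad\text{on }[t_{j+1},t_j],\quad j\ge j_0,$$
with $H=0$ for $\xi\le t_\infty$ and $H=2^{1-j_0}$ for $\xi\ge1$. On $[t_{j+1},t_j]$ the derivative of order $q$ is $O(2^{-j}j^{2q})$, so $H$ is $C^\infty$. For large $j_0$ we have $H\le\delta_0$ and $2KHH'\le1$. Thus $\varphi(\xi)=\xi-KH(\xi)^2$ is nondecreasing, and
$$\varphi(t_\infty)=t_\infty,\qquad \varphi(\xi)\ge\xi-4K4^{-j}\quad\text{for }\xi\le t_j. \tag{11}$$

Take $F$ from Lemma 3.2. Choose $k_0$ with $\beta_{k_0}\le2^{-j_0}$ and
$$\prod_{k\ge k_0}(1+\epsilon_k)\le(1.1/1.05)^2, \tag{12}$$
and start in the set of Lemma 3.2(c). Write $\xi_k=|x_k|/R$. By (6) and (12), $\xi_k\le1.1$ for $k\ge k_0$. We show by induction on $k\ge k_0$ that
$$\xi_k\ge t_\infty,\qquad \xi_k\ge t_j-4K4^{-j}k\quad\text{for all }j\ge j_0. \tag{13}$$
This holds at $k_0$, since $\xi_{k_0}>1$. Assume it at $k$. If $\beta_k>0$, choose $j\ge j_0$ with $2^{-j-1}<\beta_k\le2^{-j}$. Monotonicity of the thresholds gives $k<n_j$. Hence $\xi_k\ge t_{j+1}$ and $H(\xi_k)\ge2^{-j}\ge\beta_k$. If $\beta_k=0$, then $H(\xi_k)\ge\beta_k$ trivially.

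In both cases $h(x_k)\ge\gamma_k$, so $d_k=d(x_k)$ whether or not Step 3 succeeds. By (9), $\xi_{k+1}\ge\varphi(\xi_k)$, and (11) gives (13) at $k+1$. It follows that $\|J_k^TF_k\|\ge\nu\|F_k\|\ge0.9\,\nu MR$ for every $k$. □

The proof of (b) uses no property of the step sizes except (6). The same is true of the following quantitative version.

**Corollary 3.4.** *Fix any parameters. There are $\nu,L,c>0$ such that, for all large $R$ and all constant thresholds $0<\gamma\le1$, some planar system and starting point satisfy*
$$\|F_0\|\le R,\qquad \|F_k\|\ge cR\quad\text{for }k\le cR^4/\gamma^2.$$
*The system satisfies Assumption 3.1, and the singular values of $J$ are at least $\nu$. The conclusion persists if the backtracking in Step 4 is replaced by any step-size rule obeying (6).*

*Proof.* Apply Lemma 3.2 with $H\equiv\gamma/R^2$ and with $k_0$ as in (12). While $\xi_k\in\mathcal I$, we have $h(x_k)=\gamma$ and $\xi_{k+1}\ge\xi_k-K\gamma^2/R^4$. So $\xi_k\ge0.9$ for $k\le R^4/(10K\gamma^2)$. Finally, rescale $R$ by the constant $C(k_0)$. □

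## 4. Worst-case complexity

In this section $\gamma_k\equiv\gamma>0$.

**Assumption 4.1.** Assumption 3.1 holds, and $\|J(x)^TF(x)\|\ge\nu\|F(x)\|$ on $\Omega_0$.

This is the Polyak–Łojasiewicz inequality. It allows singular Jacobians and nonisolated solutions.

**Theorem 4.1.** *Let Assumption 4.1 hold, and let $\|F_0\|\le R$ with $R\ge1$. Then $\|F_k\|<1$ for some $k\le C(R^2+R^6/\gamma^2)$, where $C$ depends only on $\nu$, $L$ and the parameters.*

*Proof.* Put $w_k=\|F_k\|^2/\prod_{j<k}(1+\epsilon_j)$, so that $w_k\le\|F_k\|^2\le e^\epsilon w_k$. While $\|F_k\|\ge1$, Lemma 3.1 and Assumption 4.1 give
$$w_k-w_{k+1}\ge c\min\{1,\gamma^2/w_k^2\}.$$
Since $w_k^3-w_{k+1}^3\ge w_k^2(w_k-w_{k+1})$, the nonnegative quantity $w_k+w_k^3/\gamma^2$ drops by at least $c$ in each such iteration. □

To attain this bound, we place all iterates and all trial points of the line search on an arithmetic progression along which the residual is nearly constant. Write $x=(u,v)$ and let $K_1=\sigma_1/\mu+2\sigma_2$. For a power $\alpha_*\le1/R$ of $r$, put
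$$D=R\,(-K_1\alpha_*,\,1/4),\qquad q_j=(u_j,v_j)=(R,0)+j\alpha_*D,\quad j\ge0. \tag{14}$$
We take $R$ so large that $K_1\alpha_*\le0.02$. Then $R/4\le\|D\|\le0.26R$.

**Lemma 4.2.** *Let $1/r$ be an integer and let $x_0=q_0$. Suppose that $\|F(q_j)\|=Mu_j$ whenever $u_j\ge0.88R$. Suppose also that at every $q_j$ with $u_j\ge0.9R$, Step 3 fails and Step 4 selects the direction $D$. Then $\|F_k\|\ge0.9MR$ for all $k\le c\,\alpha_*^{-2}$.*

*Proof.* Let $x_k=q_j$ with $u=u_j\ge0.9R$. Every trial value $\alpha\ge\alpha_*$ is an integer multiple of $\alpha_*$. So $x_k+\alpha D$ is again one of the points (14), with first coordinate
$$u-\Delta\ge0.88R,\qquad \Delta=K_1\alpha\alpha_*R.$$
For these $\alpha$, (5) reads
$$\alpha^2\big(\sigma_1\|D\|^2+\sigma_2\mu u^2\big)\le\epsilon_k\mu u^2+\mu(2u-\Delta)\Delta. \tag{15}$$
At $\alpha=\alpha_*$ the right side is at least $\mu u\Delta=\alpha_*^2(\sigma_1+2\sigma_2\mu)uR$, so (15) holds. Therefore $\alpha_k\ge\alpha_*$, and $x_{k+1}$ belongs to the progression.

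At $\alpha=\alpha_k$, (15) gives $\sigma_2\alpha_k^2\le\epsilon_k+3K_1\alpha_k\alpha_*$, whence $\alpha_k\le C(\alpha_*+\sqrt{\epsilon_k})$. By the Cauchy–Schwarz inequality, $N$ such iterations lower $u/R$ by at most
$$C\sum_{k<N}\big(\alpha_*^2+\alpha_*\sqrt{\epsilon_k}\big)\le C\big(N\alpha_*^2+\alpha_*\sqrt{N\epsilon}\big).$$
This is at most $0.1$ when $N\le c\,\alpha_*^{-2}$, and induction on $k$ finishes the proof. □

**Theorem 4.3.** *Fix parameters for which $1/r$ is an integer. There are $\nu,L,c,R_0>0$ with the following property. For every $R\ge R_0$ and every $\gamma>0$, there are a $C^\infty$ map $F:\mathbf R^2\to\mathbf R^2$ and a starting point satisfying Assumption 4.1, such that $\|F_0\|\le R$ and*
$$\|F_k\|\ge cR\qquad\text{for all }k\le c\,\big(R^2+R^6/\gamma^2\big).$$

*Proof.* We give two constructions with $\|F_0\|=MR$. The factor $M$ is removed at the end by rescaling $R$.

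*First construction: $\gamma\le c_1R^2$, for a small constant $c_1\le1$.* Choose the power $\alpha_*$ of $r$ with $r\gamma/R^3<\alpha_*\le\gamma/R^3$. Put
$$\ell=\frac{\alpha_*R}{4},\qquad s=\frac{5\gamma}{\mu R^2},\qquad p(v)=-\frac{s\ell}{2\pi}\sin\frac{2\pi v}{\ell}.$$
Then $|p|,|p'|\le s$ and $|p''|\le40\pi/(\mu r)$. At $v_j=j\ell$ we have $p=0$ and $p'=-s$. This ripple will make (3) hold at the points $q_j$ without changing the residual there.

Fix a smooth cutoff $\chi$ that equals $1$ on $[0.88,1.12]$ and is supported in $(0.86,1.24)$. For a profile $\Phi$, define
$$F(u,v)=R\,\Phi(w)\,e^{iv/R},\qquad w=\frac{u+\chi(u/R)\,p(v)}{R}. \tag{16}$$
At $x=(R\xi,0)$ with $\xi\in\mathcal I$,
$$F(x)=MR\xi,\qquad J(x)=M\begin{pmatrix}1&-s\\0&\xi\end{pmatrix}.$$
As $1/R$ and $s$ tend to zero, the following limits hold uniformly on $\mathcal I$, with all derivatives in $\xi$:
$$MB\to\operatorname{diag}\Big(\frac12,\frac{\xi}{1+\xi^2}\Big),\quad \frac yR\to\Big(\frac\xi2,0\Big),\quad \frac{F(y)}R\to-\frac{M\xi}2,\quad \frac zR\to\Big(\frac{3\xi}4,0\Big).$$
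These quantities involve only the fixed part (8) of the profile.

Write $z=(z^{(1)},z^{(2)})$. For large $R$ and small $c_1$, the map $\xi\mapsto z^{(1)}/R$ is a diffeomorphism of $\mathcal I$ onto a subinterval of $[0.67,0.83]$, where $\chi=0$. On that subinterval we prescribe
$$\Phi(z^{(1)}/R)=-R^{-1}e^{-iz^{(2)}/R}\big(B^{-1}D+F(x)+F(y)\big). \tag{17}$$
In the same limit, the right side tends to $-M\big(\frac\xi2+\frac i4(\xi+\xi^{-1})\big)$. Its squared modulus, divided by $M^2$, is
$$\frac{\xi^2}4+\frac{(\xi+\xi^{-1})^2}{16}.$$
On $\mathcal I$ this function takes values in $[0.45,0.56]$ and has derivative at least $0.39$. Hence, for large $R$ and small $c_1$, the piece (17) extends to a profile with bounds independent of $R$ and $\gamma$.

To make $J$ bounded, fix $U>2e^{\epsilon/2}$. In (16), compose $\Phi$ with a fixed smooth nondecreasing function that is the identity on $[-U,U]$ and is constant on each component of $\{|w|\ge U+1\}$. This changes none of the values used above, and $\Omega_0\subset\{|u|<UR\}$.

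The first and second derivatives of $w$ are $O(1/R)$, so Assumption 3.1 holds with a uniform $L$. On $\Omega_0$, away from the solution line $u=0$,
$$\frac{\|J^TF\|}{\|F\|}\ge\big|\partial_u\|F\|\big|=\big||\Phi|'(w)\big|\,\big|1+\chi'(u/R)p(v)/R\big|\ge\nu$$
with a uniform $\nu>0$. Thus Assumption 4.1 holds.

By (17), $d(R\xi,0)=D$ for $\xi\in\mathcal I$. Since $F(u,v+\ell)=e^{i\ell/R}F(u,v)$, and rotating the values of $F$ does not change $d$, we obtain $d(q_j)=D$ whenever $u_j\ge0.9R$. At these points
$$h(q_j)=\mu u_j\big(K_1\alpha_*R+sR/4\big)\ge\gamma.$$
Also $\|F(q_j)\|=Mu_j$ for $u_j\ge0.88R$. In particular, for $u_j\ge0.9R$ and large $R$,
$$\frac{\|F(q_j+D)\|}{\|F(q_j)\|}\ge1-\frac{K_1\alpha_*}{0.9}>\rho,$$
so Step 3 fails. Lemma 4.2 now gives $\|F_k\|\ge0.9MR$ for $k\le cR^6/\gamma^2$.

*Second construction: $\gamma>C_2R^2$, for a large constant $C_2$.* Choose $\alpha_*$ with $r/R<\alpha_*\le1/R$. The discs of radius $r/10$ about the points $q_j$ are then disjoint. For each $j$ with $u_j\ge0.88R$, choose $\vartheta_j\in[0.1,1]$ such that
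$$\frac{\mu\vartheta_ju_j}{\mu\vartheta_j^2+\lambda(Mu_j)}=\|D\|. \tag{18}$$
This is possible by (4): the left side is at most $0.1R$ at $\vartheta_j=0.1$, and at least $0.29R$ at $\vartheta_j=1$.

Choose $\phi\in[-\pi,\pi]$ so that the linear function $x\mapsto\operatorname{Re}(e^{i\phi}x)$ has gradient $-D/\|D\|$. Let $\chi_0$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[r/20,\infty)$. On the disc about $q_j$, for each such $j$, define
$$S(q_j+b)=q_j+b\exp\big(\chi_0(|b|)(\log\vartheta_j+i\phi)\big),$$
and let $S$ be the identity elsewhere. In polar frames, $S'$ is triangular with diagonal entries at least $0.1$. Hence $S'$, its inverse and $S''$ are uniformly bounded. It follows that $F=(M\operatorname{Re}S,\,0)$ satisfies Assumption 4.1 with uniform constants.

We have $\|F(q_j)\|=Mu_j$, and (18) gives $d_1(q_j)=D$. Since $J(q_j)$ has rank one, $d(q_j)$ is parallel to $D$, and its length is at most $CR$. Thus $h(q_j)\le C_2R^2<\gamma$ for a suitable $C_2$, and Step 4 selects $D$.

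The first coordinate of $d(q_j)$ is $O(\alpha_*R)=O(1)$, and $\|F(u,v)\|=M|u|+O(1)$ everywhere. So Step 3 fails for large $R$. Lemma 4.2 gives $\|F_k\|\ge0.9MR$ for $k\le cR^2$.

*Conclusion.* If $\gamma\le c_1R^2$, then $R^6/\gamma^2\ge R^2$ and the first construction suffices. If $\gamma>c_1R^2$, then $R^6/\gamma^2\le R^2/c_1^2$, and we use the second construction with $R$ replaced by $\min\{1,\sqrt{c_1/C_2}\}R$. □

**Remark 4.1.** Two standard changes remove this loss. Replace (3) by the relative test $h(x_k)\ge\gamma\|J_k^TF_k\|^2$ with a fixed $\gamma$, and add the Armijo term $\alpha F_k^TJ_kd_k$ to the right side of (5). Under Assumption 4.1 and for $\|F_k\|\ge1$, the proof of Lemma 3.1 then gives $\alpha_k\ge c/\|F_k\|$ and
$$\|F_{k+1}\|^2\le(1+\epsilon_k)\|F_k\|^2-c\|F_k\|,$$
with $c$ depending on $\gamma$. The count becomes $O(R)$. Step 3, which supplies the fast local steps, is unchanged.

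## 5. A scalar example

The systems above depend on the thresholds. We now show that a delay of order $1/\gamma$ occurs for fixed equations and survives perturbation. The threshold $\gamma\ge0$ is constant throughout.

**Definition 5.1.** *Let $F\in C^2(\mathbf R)$ with $F'>0$. A point $\bar x$ is a trap if $0<F(\bar x)<1$, $d(\bar x)=0$ and $-1<d'(\bar x)<0$.*

At a trap the three steps return exactly to their starting point. Near $\bar x$, the function $d$ depends continuously in $C^1$ on $F$ in $C^2$. A trap therefore persists under small $C^2$ perturbations of $F$ on a compact interval containing $\bar x,y,z$ in its interior.

**Theorem 5.1.** *Let $\bar x$ be a trap, let $\sum\sqrt{\epsilon_k}<\infty$, and let $x_0>\bar x$ be close enough to $\bar x$.*

*(a) If $\gamma=0$, the iterates converge to the nonstationary point $\bar x$.*

*(b) For small $\gamma>0$, the first index $k(\gamma)$ at which Step 4 selects $d_1$ satisfies $c/\gamma\le k(\gamma)\le C/\gamma$, and $F_k>F(\bar x)$ for $k\le k(\gamma)$. The constants may depend on $F$.*

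*Proof.* For small $e=x-\bar x>0$ we have $ce\le-d(x)\le\kappa e$ with some $\kappa<1$. Hence $ce\le h(x)\le Ce$, and Step 3 fails. Write $e_k=x_k-\bar x$. While $h(x_k)\ge\gamma$,
$$0<(1-\kappa\alpha_k)e_k\le e_{k+1}\le(1-c\alpha_k)e_k.$$
Taylor's formula shows that (5) holds for $\alpha\le ce_k$. Conversely, (5) implies $\sigma_2\alpha_k^2\le\epsilon_k+C\alpha_ke_k$. So $ce_k\le\alpha_k\le C(e_k+\sqrt{\epsilon_k})$, and
$$\frac1{e_k}+c\le\frac1{e_{k+1}}\le\frac{1+C\sqrt{\epsilon_k}}{e_k}+C.$$
Since $\prod(1+C\sqrt{\epsilon_k})<\infty$, we obtain
$$e_0^{-1}+ck\le e_k^{-1}\le C(e_0^{-1}+k)$$
up to and including the first index with $h(x_k)<\gamma$. Both assertions follow. □

Traps exist for every $\mu$. Take a smooth $G$ with $0.1\le G'\le10$ and
$$G(u)=\begin{cases}4u-\frac34,&u\le0.05,\\[2pt] 3u-\frac14,&0.15\le u\le0.23,\\[2pt] u,&u\ge0.48,\end{cases} \tag{19}$$
and put $F(x)=G(\sqrt\mu\,x)$. We measure points and steps in the variable $u=\sqrt\mu\,x$. For $0.49\le u\le0.6$, each of the three steps equals $-1/(1+u)$ times the corresponding residual. Direct calculation gives
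$$y=\frac{u^2}{1+u}\in[0.15,0.23],\qquad z=\frac{(2u-1)(2u^2-3u-1)}{4(1+u)^2}\le0.05,$$
$$d=-\kappa(u)\Big(u-\frac12\Big),\qquad \kappa(u)=\frac{8u^2}{(1+u)^3}. \tag{20}$$
So $u=1/2$ is a trap, with $d'=-16/27$.

There are also polynomial examples with everywhere positive derivative. To obtain one, approximate $\sqrt{G'-0.05}$ in $C^1[-1,1]$ by a polynomial $P$, and replace $G$ by the primitive of $P^2+0.05$ that agrees with $G$ at $0$.

**Theorem 5.2.** *Take the values used in [2]:*
$$\mu=10^{-4},\quad\sigma_1=\sigma_2=0.005,\quad\rho=0.8,\quad r=0.5,\quad\epsilon_k=0.5^k/10,\quad\gamma=10^{-16}.$$
*For $F(x)=G(x/100)$ with $G$ as in (19), and for every $x_0\in[51,60]$, we have $F_k>1/2$ and $J_kF_k>0.005$ for all $k\le10^{12}$.*

*Proof.* Put $u_k=x_k/100$ and $e_k=u_k-1/2$, so that $0.01\le e_0\le0.1$. On $[0.5,0.6]$ we have $0.59\le\kappa(u)\le0.71$ and $\kappa(u)/u\le32/27$. If $0<e_k\le0.1$, then Step 3 fails, because $0.5/0.6>\rho$, and
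$$h(x_k)=u_k\kappa(u_k)e_k\ge0.29e_k.$$
While $h(x_k)\ge\gamma$, (20) gives $(1-0.71\alpha_k)e_k\le e_{k+1}<e_k$, and (5) gives
$$0.005\,\alpha_k^2\le\epsilon_k+\tfrac{64}{27}\alpha_ke_k.$$
Hence $\alpha_k\le b_k+475e_k$, where $b_k=\min\{1,\sqrt{20}\cdot2^{-k/2}\}$. Since $(1-0.71\alpha)^{-1}\le1+2.5\alpha$ on $[0,1]$,
$$\frac1{e_{k+1}}\le\frac{1+2.5b_k}{e_k}+1200.$$
Summing the geometric tails of $b_k$ gives
$$\prod_{k\ge0}(1+2.5b_k)\le3.5^5\exp(6.75)<5\cdot10^5,\qquad \prod_{k\ge20}(1+2.5b_k)<1.04.$$
Therefore
$$\frac1{e_k}\le5\cdot10^5\,(100+20\cdot1200)+1248\,k<1.3\cdot10^{15}\qquad(k\le10^{12}).$$
This keeps $h(x_k)>2\cdot10^{-16}>\gamma$, so by induction the estimates hold throughout the range. Thus $F_k=u_k>1/2$ and $J_kF_k=u_k/100>0.005$. □

## Conclusions

The global convergence theorem of Amini and Rostami extends to nonincreasing thresholds precisely when their squares are not summable. For a fixed threshold and integer $1/r$, the worst-case count under Assumption 4.1, with suitable constants, has order $R^2+R^6/\gamma^2$. One-step methods achieve order $R$ on the same class, and so does the variant in Remark 4.1.

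We have not determined the exact order when $1/r$ is not an integer. In that case, for $\gamma\le1$, Corollary 3.4 and Theorem 4.1 place it between $R^4/\gamma^2$ and $R^6/\gamma^2$, so the exponent of $\gamma$ is still sharp.
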